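# Ratio-Periodogram: Minimax Resolution of Multiple Periodicities in Bounded Signals with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust periodograms are used to find the periodic components of a time series that contains outliers. When several components are present, the nonlinearity that suppresses outliers also creates false peaks, which hide the weak components. In this paper we determine how weak a component can be and still be ranked above the absent frequencies. We assume a bounded signal with any number of periodic components, stationary $\phi$-mixing noise with bounded variance and unknown law, and a fraction $\varepsilon$ of adversarial outliers. For long series and small $\varepsilon$, the critical amplitude has order $\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The lower bound holds for every method, even one that knows the noise law. We attain it in near-linear time with the ratio-periodogram, which cancels the noise law from a ratio of empirical characteristic functions. In comparison, the Huber-periodogram with its best fixed threshold needs amplitude of order $\varepsilon^{2/3}$, and the best fixed convex Lipschitz loss needs $\varepsilon^{3/4}$. The ratio-periodogram is also rate-optimal for independent symmetric stable noise of index in $(1,2]$, including Gaussian noise.

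**Keywords:** time series; multiple periodicity; periodogram; outliers; spectral leakage; minimax lower bound

## 1 Introduction

A monitored metric often carries a strong cycle together with several weaker ones. The usual way to find them is to compute a periodogram and inspect its highest peaks. The ordinary periodogram suits this task because it is built from a linear transform: a component at one Fourier frequency contributes nothing at the others. The same linearity makes it sensitive to outliers.

Robust periodograms give up linearity, and with multiple periodicities this has a cost. A strong component passed through a bounded nonlinearity produces harmonics that are absent from the signal. Milder clipping reduces this leakage but gives the outliers more influence. A weak component is found only if it rises above both effects.

RobustPeriod, due to Wen et al. [21], detects multiple periodicities with a Huber-periodogram. Its supporting theory is a chi-square limit for one ordinate, under finite variance and $\phi$-mixing. It also assumes that the number of clipped residuals is at most the square root of the number of unclipped ones. This leaves open how weak a component can be found when a fixed fraction of the data is corrupted, and whether another periodogram could do better.

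In this paper we answer both questions for bounded signals under the same moment and mixing conditions. The *resolution* of a periodogram is the smallest amplitude that it reliably ranks above an absent frequency in a long series. With a fraction $\varepsilon$ of outliers, we prove that the best possible resolution has order
$$\varepsilon\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$
For the upper bound we propose the ratio-periodogram, which needs neither $\varepsilon$ nor the noise law. For the lower bound we construct signals with different periodic components, and outliers that turn each of them into the same white noise. The bound for all methods uses signals with many sinusoids. For periodograms computed one frequency at a time, signals of period $O(\log(1/\varepsilon))$ suffice.

In summary, the Huber-periodogram can be improved by a power of $\varepsilon$, and we find the exact order of the improvement. Its best fixed threshold gives $\varepsilon^{2/3}$, and the best fixed convex Lipschitz loss gives $\varepsilon^{3/4}$. The ratio-periodogram attains the rate displayed above, and no method attains $O(\varepsilon)$.

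## 2 Related Work

One group of robust methods fits one sinusoid at a time. It includes the M-periodogram [14], the Laplace and quantile periodograms [17, 18], the Huber-periodogram [21] and its asymmetric version [7]. Their nonlinear leakage was analyzed by Li [17, 18] and is also reported in [7]. We know of no earlier result on the optimal trade-off between this leakage and resistance to outliers. A second group assumes a sparse spectrum and fits all components jointly [8]. We make no sparsity assumption.

In robust statistics, the mean of a law with finite variance can be estimated to order $\sqrt\varepsilon$ and no better [19]. Our problem has a smaller rate because all observations share one noise law. Empirical characteristic functions have been used for robust location estimation [2, 15] and for spectral analysis [10]. Removing a common unknown factor by cross-multiplication is the cross-relation idea from blind channel identification [22].

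The closest mathematical work is by Jung and Gao [13]. They compare total variation and Hellinger distances between compactly supported Gaussian mixtures, and derive rates for robust density estimation. We use the same truncation degree as they do, and our lower bound also starts from Chebyshev nodes. Their kernel is a known Gaussian and their target is a density. Here the noise is unknown and dependent, and the target is the spectrum of the signal.

Several other ingredients are classical. Our lower bound uses moment matching [16], the two-point argument for contamination [6], and Chebyshev's construction of equal-weight quadratures [5]. That a combination of small shifts can imitate a large shift is known from superoscillation [1]. The stable case uses fast decreasing polynomials [12].

## 3 Methodology

### 3.1 Framework Overview

We observe
$$y_t=s_t+n_t+a_t,\qquad t=0,\dots,N-1,$$
where $s_t$ collects the periodic components and any bounded trend, $n_t$ is noise, and $a_t$ is an outlier. We assume the following.

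* **(A1)** The signal is deterministic and $|s_t|\le1$.
* **(A2)** The noise is strictly stationary with $\mathbb En_t=0$ and $\mathbb En_t^2\le1$. It is $\phi$-mixing with $\sum_{\tau\ge1}\sqrt{\phi(\tau)}\le\Phi$.
* **(A3)** At most $\varepsilon N$ of the $a_t$ are nonzero. They may depend on the signal, the noise and additional randomness.

We also consider an alternative to (A2).

* **(A2′)** The noise is i.i.d. with characteristic function $e^{-|\xi|^\alpha/2}$, where $1<\alpha\le2$.

For large $N$, every sequence of length $N$ is a sum of components with integer periods at most $2\sqrt N$. Indeed, there are more than $N$ roots of unity of these orders, so their Vandermonde matrix has rank $N$. Thus (A1) is the multiple-periodicity model with a bounded sum and no limit on the number of components.

For $0<k<N/2$, put $\omega_k=2\pi k/N$ and
$$\beta_k=\frac1N\sum_t s_te^{-i\omega_kt}.$$
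By a *periodogram* we mean any rule that computes scores $P_k$ from the data. It *resolves* $\rho>0$ if, in every instance of the model,
$$\Pr(P_k>P_l)\ge\tfrac34\qquad\text{whenever }|\beta_k|\ge\rho\text{ and }\beta_l=0 .$$
Its *resolution* is the infimum of the $\rho$ that it resolves for all large $N$, with $\varepsilon$ fixed.

If $\max_k|\hat\beta_k-\beta_k|<\rho/2$ with probability at least $3/4$, then $P_k=N|\hat\beta_k|^2$ resolves $\rho$. We therefore prove upper bounds for estimation and lower bounds for ranking.

A periodogram is *frequency-wise* if $P_k$ depends on the data only through the unordered collection of pairs $(y_t,e^{i\omega_kt})$. This includes harmonic regression with any loss and a threshold computed from the median absolute deviation.

Throughout,
$$L(x)=\frac{\log(1/x)}{\log\log(1/x)},\qquad \eta=\varepsilon+\sqrt{\frac{\log N}{N}},\qquad b=\begin{cases}1&\text{under (A2)},\\ 1-1/\alpha&\text{under (A2′)}.\end{cases}$$
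We assume $\varepsilon\le\varepsilon_0$ and $N\ge N_0$. The positive constants $\varepsilon_0,N_0,c,C$ depend at most on $\Phi$ and $\alpha$, and $c,C$ may change from line to line.

**Lemma 3.1.** *Under (A2) or (A2′), let $g_t$ be measurable complex functions with $|g_t|\le1$. With probability at least $1-4N^{-3}$,*
$$\Big|\frac1N\sum_t\big(g_t(n_t)-\mathbb Eg_t(n_t)\big)\Big|\le C\sqrt{\frac{\log N}N}.$$

*Proof.* For real $g_t$, conditioning on $n_0,\dots,n_j$ changes the mean of $g_{j+\tau}(n_{j+\tau})$ by at most $2\phi(\tau)$. The Doob martingale of the sum therefore has increments bounded by $2+4\Phi$. Apply Azuma's inequality to the real and imaginary parts. ∎

### 3.2 Ratio-Periodogram: Cancel the Unknown Noise

#### 3.2.1 Construction

For $0\le k<N/2$, define
$$Z_k(\xi)=\frac1N\sum_te^{i\xi y_t}e^{-i\omega_kt},\qquad S_k(\xi)=\frac1N\sum_te^{i\xi s_t}e^{-i\omega_kt}.$$
Let $\chi$ be the characteristic function of $n_t$. Without outliers, $\mathbb EZ_k=\chi S_k$, and each outlier changes $Z_k$ by at most $2/N$. Hence $Z_k/Z_0$ approximates $S_k/S_0$. This ratio does not involve the noise law, and its derivative at zero is $i\beta_k$. We estimate that derivative by fitting a ratio of polynomials.

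Let $d=\lceil\log N\rceil$ and
$$\Xi=\{\xi\in(2d^2)^{-1}\mathbb Z:\ |\xi|\le d/8\}.$$
Let $\mathcal K$ be the convex set of pairs $(p,q)$ of complex polynomials of degree at most $d$ such that

* $p(0)=0$ and $q(0)=1$;
* all derivatives of $p$ and $q$ at zero have modulus at most 1;
* $|p|,|q|\le2$ on $\Xi$.

For each $0<k<N/2$, let $(\hat p,\hat q)$ solve
$$\min_{(p,q)\in\mathcal K}\ \max_{\xi\in\Xi}\big|p(\xi)Z_0(\xi)-q(\xi)Z_k(\xi)\big| \tag{1}$$
to within $1/N$. The *ratio-periodogram* is $P_k=N|\hat\beta_k|^2$, where $\hat\beta_k=-i\hat p'(0)$. It is frequency-wise, and it does not use $\varepsilon$, $\Phi$ or $\chi$.

#### 3.2.2 Error Bound

**Proposition 3.2.** *Assume (A1), (A3), and either (A2) or (A2′). With probability at least $1-1/N$,*
$$\max_{0<k<N/2}|\hat\beta_k-\beta_k|\le C\eta L(\eta)^b .$$

*Proof.* **Step 1: the cross-relation.** By Lemma 3.1 and a union bound, with probability at least $1-1/N$ we have $|Z_k-\chi S_k|\le C\eta$ on $\Xi$ for all $0\le k<N/2$. Work on this event and fix $k>0$.

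Let $p^*,q^*$ be the Taylor polynomials of $S_k,S_0$ of degree $d$. By (A1), their errors on $\Xi$ are at most $(d/8)^{d+1}/(d+1)!\le1/N$, and $(p^*,q^*)\in\mathcal K$. Every $(p,q)\in\mathcal K$ thus satisfies
$$\big|(pZ_0-qZ_k)-\chi\,(pq^*-qp^*)\big|\le C\eta\quad\text{on }\Xi .$$
Taking $(p,q)=(p^*,q^*)$ shows that the minimum in (1) is at most $C\eta$. Taking $(p,q)=(\hat p,\hat q)$ then shows that $D=\hat pq^*-\hat qp^*$ satisfies
$$|\chi D|\le C\eta\quad\text{on }\Xi. \tag{2}$$
Since $D'(0)=i(\hat\beta_k-\beta_k)$, it remains to bound this derivative.

**Step 2: two polynomial estimates.** Leibniz's rule gives $|D^{(j)}(0)|\le2^{j+1}$. Let $D_m$ be the Taylor polynomial of $D$ of degree $m$. For $|\xi|\le R\le m/6$,
$$|D(\xi)-D_m(\xi)|\le2\sum_{j>m}\frac{(2R)^j}{j!}\le\frac{(2R)^m}{m!}\le\Big(\frac{6R}m\Big)^m. \tag{3}$$

Next let $E$ be a polynomial of degree at most $r\le d$, and let $1\le R\le d/8$. Write $\|\cdot\|$ for the supremum on $[-R,R]$. The Markov and Bernstein inequalities [4] state that $\|E'\|\le r^2\|E\|/R$ and $|E'(0)|\le r\|E\|/R$. By the first inequality and the grid spacing, $\|E\|$ is at most twice the maximum of $|E|$ on $\Xi\cap[-R,R]$. The second then gives
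$$|E'(0)|\le\frac{2r}R\max_{\Xi\cap[-R,R]}|E|. \tag{4}$$
The degrees and ranges used below are $O(L(\eta))=O(\log N/\log\log N)$, so (4) applies for $N\ge N_0$.

**Step 3: finite variance.** Under (A2), $\operatorname{Re}\chi(\xi)\ge1-\xi^2/2\ge1/2$ on $[-1,1]$. Let $m\ge6$ be the least integer with $(6/m)^m\le\eta$. Then $m\le CL(\eta)$. By (2) and (3), $|D_m|\le C\eta$ on $\Xi\cap[-1,1]$. Now (4) gives $|D'(0)|\le C\eta L(\eta)$.

**Step 4: stable noise.** Let $m$ be the least positive integer for which $R=m^{1/\alpha}$ satisfies $R\le m/6$ and $(6R/m)^m\le\eta$. Again $m\le CL(\eta)$. By (2) and (3),
$$|D_m(\xi)|\le C\eta e^{|\xi|^\alpha}\quad\text{on }\Xi\cap[-R,R].$$

Write $\mathcal T_\nu$ for the Chebyshev polynomial of degree $\nu$. For odd $\nu$ and $|x|\le1$, we have $|\mathcal T_\nu(x)|\le\min(1,\nu|x|)$. For each $r\in\{1,2,4,\dots\}$ with $r\le R$, let $\nu_r$ be the least odd integer at least $eR/r$. Put
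$$w(\xi)=\prod_r\left(\pm\frac{\mathcal T_{\nu_r}(\xi/R)}{\nu_r\xi/R}\right)^{\lceil(2r)^\alpha\rceil},$$
with signs chosen so that each bracket equals 1 at zero.

On $[-R,R]$, each bracket has modulus at most 1, and at most $1/e$ when $|\xi|\ge r$. Hence $|w(\xi)|\le e^{1-|\xi|^\alpha}$ there. The polynomial $w$ is even, and its degree is at most $CR\sum_r r^{\alpha-1}\le Cm$. Applying (4) to $wD_m$ gives
$$|D'(0)|\le C\eta\,m/R\le C\eta L(\eta)^{1-1/\alpha}. \qquad∎$$

Step 3 uses the variance only to ensure that $|\chi|\ge1/2$ on $[-1,1]$. The bound $C\eta L(\eta)$ therefore holds under this condition and the mixing assumption, even if the noise has no moments.

#### 3.2.3 Compatibility with Fisher's Test

A small modification recovers the ordinary periodogram on clean data. Let $\bar\beta_k=N^{-1}\sum_ty_te^{-i\omega_kt}$ and $r_N=(\log N)^{3/2}/\sqrt N$. Set $\tilde\beta_k=\bar\beta_k$ if $|\bar\beta_k-\hat\beta_k|\le r_N$, and $\tilde\beta_k=\hat\beta_k$ otherwise.

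**Proposition 3.3.** *Under (A1)–(A3), $\max_k|\tilde\beta_k-\beta_k|\le C\eta L(\eta)+r_N$ with probability at least $1-1/N$. If $\varepsilon=0$, then $\min_k\Pr(\tilde\beta_k=\bar\beta_k)\to1$. If the noise is also independent, then $\Pr(\tilde\beta_k=\bar\beta_k\text{ for all }k)\to1$.*

*Proof.* The first claim follows from $|\tilde\beta_k-\hat\beta_k|\le r_N$. For $\varepsilon=0$, the bound in Proposition 3.2 is $o(r_N)$.

The inequality $|\operatorname{Cov}(n_0,n_\tau)|\le2\sqrt{\phi(\tau)}$ of [11] gives $\mathbb E|\bar\beta_k-\beta_k|^2\le(1+4\Phi)/N$. This proves the second claim.

For independent noise, symmetrization and the sub-Gaussian maximal inequality, applied conditionally on the noise, give
$$\mathbb E\max_k|\bar\beta_k-\beta_k|\le\frac{C\sqrt{\log N}}N\,\mathbb E\Big(\sum_tn_t^2\Big)^{1/2}=o(r_N).$$
This proves the third claim. ∎

For clean data with independent noise, Fisher's test [9] based on $N|\tilde\beta_k|^2$ thus has the same limiting level and power as the classical test.

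### 3.3 Twin Waveforms: A Lower Bound for All Methods

#### 3.3.1 Small Shifts That Imitate an Outlier

We first construct two lists of values in $[-1,1]$. After noise is added, passing from one list to the other looks like moving a fraction $\delta$ of the data by a large distance $B$.

**Lemma 3.4.** *Fix $K\ge1$ and $0<b\le1$. Let $f$ be a smooth density with*
$$\|f^{(j)}\|_1\le j!\,u_j,\qquad u_j=(Kj^{-b})^j,\qquad j\ge1. \tag{5}$$
*For all small $\delta$ there are $M\asymp L(\delta)$, $B\asymp L(\delta)^b$, and points $x_j,x_j'\in[-1,1]$ for $0\le j<M$, whose empirical distributions $G,G'$ satisfy*
$$\frac1M\sum_j(x_j'-x_j)=\delta B,\qquad\|(G'-G)*f\|_1\le5\delta .$$
*The implied constants depend only on $K$ and $b$.*

*Proof.* Let $M$ be the largest integer with $u_M>\delta$. Then $M\asymp L(\delta)$. Put $B=M^b/(12K)$ and $\theta=M\delta$. For small $\delta$ we have $B\ge1$ and $\theta\le1$. Moreover,
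$$(12B)^Mu_M=1,\qquad u_{M+1}\le\delta,\qquad B^{M+1}u_{M+1}\le1. \tag{6}$$

Let $x_j$ be the zeros of $\mathcal T_M$. Let $\Pi$ be the polynomial part of the expansion at infinity of
$$\mathcal T_M(z)(1-B/z)^\theta .$$
It is a real polynomial of degree $M$ with the same leading coefficient as $\mathcal T_M$. For $x\in[-1,1]$,
$$\Pi(x)-\mathcal T_M(x)=\frac1{2\pi i}\oint_{|z|=2B}\frac{\mathcal T_M(z)\big((1-B/z)^\theta-1\big)}{z-x}\,dz .$$
On this circle, $|\mathcal T_M(z)|\le(6B)^M/2$ and $|z|/|z-x|\le2$. Also $|(1-B/z)^\theta-1|\le\theta$, because $|\binom\theta r|\le\theta/r$. Therefore
$$|\Pi(x)-\mathcal T_M(x)|\le M\delta(6B)^M<M2^{-M}<1 .$$
It follows that $\Pi$ alternates in sign at the $M+1$ extremal points of $\mathcal T_M$. It thus has $M$ zeros $x_j'$ in $(-1,1)$.

The definition of $\Pi$ gives
$$\prod_j(1-x_j'/z)=(1-B/z)^\theta\prod_j(1-x_j/z)+O(z^{-M-1}).$$
Taking logarithms and comparing coefficients, we obtain
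$$\frac1M\sum_j\big((x_j')^r-x_j^r\big)=\delta B^r,\qquad1\le r\le M. \tag{7}$$
The case $r=1$ is the first claim.

Write $[x]$ for the unit mass at $x$. By (7), the signed measure $\mu=G'-G-\delta([B]-[0])$ annihilates polynomials of degree at most $M$. By Taylor's formula and (5),
$$\Big\|f(\cdot-x)-\sum_{r\le M}\frac{(-x)^r}{r!}f^{(r)}\Big\|_1\le|x|^{M+1}u_{M+1}.$$
Integrating against $\mu$ and using (6) gives
$$\|\mu*f\|_1\le u_{M+1}(2+\delta B^{M+1})\le3\delta .$$
The two point masses contribute at most $2\delta$ more. ∎

#### 3.3.2 Turning Periodic Signals into White Noise

**Proposition 3.5.** *Assume (A1), (A3), and either (A2) or (A2′). Let $\varepsilon\ge\sqrt{\log N/N}$ and let $N$ be a multiple of 12. Then no periodogram resolves $c\,\varepsilon L(\varepsilon)^b$. This holds for a single i.i.d. noise law with a bounded density, which may be known to the method. Every frequency-wise periodogram already fails on one of two fixed signals of period $O(L(\varepsilon))$.*

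*Proof.* **The noise.** Under (A2), take
$$f(x)=\frac3{2\pi}\Big(\frac{\sin x}x\Big)^4 .$$
This density has mean zero and variance $3/4$, and it is entire of exponential type 4. Bernstein's inequality in $L^1$ [3] gives $\|f^{(j)}\|_1\le4^j$. Hence (5) holds with $K=4e$ and $b=1$.

Under (A2′), the density $f$ is smooth and unimodal, so $\|f'\|_1<\infty$. It is the convolution of $j$ copies of itself, each scaled by $j^{-1/\alpha}$. Differentiating each factor once gives $\|f^{(j)}\|_1\le(j^{1/\alpha}\|f'\|_1)^j$. Hence (5) holds with $b=1-1/\alpha$.

**The signals.** Apply Lemma 3.4 with $\delta=\varepsilon/30$. Give time $t$ the label $j(t)=\lfloor t/12\rfloor\bmod M$. For $T\in\{3,4\}$, define
$$s_t^T=\begin{cases}x'_{j(t)}&\text{if }T\text{ divides }t,\\ x_{j(t)}&\text{otherwise.}\end{cases}$$
Both signals are bounded by 1 and have period $12M$.

On each block of 12 samples, $s^T$ is a constant plus a multiple of the indicator of $T\mathbb Z$. Summing over blocks shows that $s^3$ has $\beta_{N/4}=0$ and $s^4$ has $\beta_{N/3}=0$. It also shows that $s^T$ has
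$$\beta_{N/T}=\frac{\delta B+O(M/N)}T\ge\frac{\delta B}5\ge c\,\varepsilon L(\varepsilon)^b .$$

Now shuffle $s^T$ by an independent uniform permutation within each residue class modulo 12. This leaves $\beta_{N/3}$ and $\beta_{N/4}$ unchanged.

**The outliers.** We couple the shuffled signal plus noise with an i.i.d. sequence $w$ of density $G*f$.

First, the shuffled labels in one class can be generated as follows. Draw $N/12$ independent uniform labels, and change as few as possible to obtain the prescribed counts. Then apply one uniform permutation to both label sequences. The expected number of changes is at most $\sqrt{MN/12}+M$.

With the independent labels and the same noise, the observations are independent, and each has density $G*f$ or $G'*f$. By Lemma 3.4, each can be coupled with $w_t$ so that they differ with probability at most $5\delta/2$.

The expected Hamming distance between the shuffled clean series and $w$ is therefore at most
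$$\tfrac52\delta N+\sqrt{12MN}+12M\le3\delta N .$$
Here we used $M=O(\log N/\log\log N)$ and $\delta N\ge\sqrt{N\log N}/30$. By Markov's inequality, the distance exceeds $\varepsilon N$ with probability at most $1/10$.

The adversary draws $w$ from its conditional law given the signal and noise. It replaces the series by $w$ whenever this is within its budget. For both values of $T$, the observed law is then within total variation $1/10$ of the law of $w$.

Conditionally on the shuffled signal, this is an instance of the model. A periodogram that resolves $\delta B/5$ must therefore give probability at least $3/4-1/10$, on input $w$, to each of the events
$$\{P_{N/3}>P_{N/4}\}\quad\text{and}\quad\{P_{N/4}>P_{N/3}\}.$$
These events are disjoint, which is a contradiction.

**Frequency-wise periodograms.** Keep the signal $s^T$ unshuffled. The adversary draws the permutations itself, attacks the permuted series as above, and then undoes the permutations. This is possible because permuted i.i.d. noise is again i.i.d. and is independent of the permutations. Permuting within classes modulo 12 changes neither $P_{N/3}$ nor $P_{N/4}$, so the same contradiction follows. ∎

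Propositions 3.2 and 3.5 show that the optimal resolution has order $\varepsilon L(\varepsilon)^b$. In particular, $O(\varepsilon)$ is impossible even for known Gaussian noise, where the optimal order is $\varepsilon\sqrt{L(\varepsilon)}$.

## 4 Comparisons and Discussions

In this section we compare the optimal resolution with that of existing periodograms under (A1)–(A3). The comparisons are theoretical, and we report no experiments.

### 4.1 Baseline Algorithms

Let $\gamma$ be a convex Lipschitz loss that tends to infinity at $\pm\infty$, and let $\psi$ be its right derivative. The M-periodogram [14] is $P_k=N|\hat\beta^\gamma_k|^2$, where
$$\hat\beta_k^\gamma\in\arg\min_{\beta\in\mathbb C}\frac1N\sum_t\gamma\big(y_t-2\operatorname{Re}(\beta e^{i\omega_kt})\big). \tag{8}$$
The Huber-periodogram with threshold $\zeta>0$ has $\psi(x)=\max(-\zeta,\min(x,\zeta))$. We call a loss *fixed* if it may depend on $\varepsilon$, but not on $N$, the data or the noise law.

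The next lemma measures the two effects described in the introduction. Write
$$\Delta F(z)=F(z+\tfrac12)-2F(z)+F(z-\tfrac12).$$

**Lemma 4.1.** *Let $W$ have density $f_0(x)=e^{-2|x|}$. Let $X$ be independent of $W$, with $\mathbb EX^2\le1/4$ and $|\mathbb EX|\le1/4$. Put $\Lambda(u)=\mathbb E\psi(u+W+X)$. Suppose that (8) resolves $\rho\le1/12$ for all large $N$ when the noise is i.i.d. with the law of $W+X-\mathbb EX$. Then*
$$\varepsilon\big(\Lambda(\infty)-\Lambda(-\infty)\big)\le C\rho\,\Lambda'(0),\qquad|\Delta\Lambda(0)|\le C\rho\,\Lambda'(0). \tag{9}$$

*Proof.* The noise has variance at most $3/4$. The density $g$ of $W+X$ is positive, at most 1, and vanishes at infinity. It also satisfies $g(x+v)\le e^{2|v|}g(x)$. Since $\Lambda'(u)=\int g(x-u)\,d\psi(x)$, we have
$$\Lambda'>0,\qquad\Lambda'(\pm\infty)=0,\qquad\Lambda'(u+v)\le e^{2|v|}\Lambda'(u). \tag{10}$$

Let $N$ run over multiples of 40, and consider
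$$y_t=2\rho\cos(2\pi t/5)+v_t+W_t+X_t .$$
The constant $\mathbb EX$ is counted as part of the signal. The sequence $v$ has period $Q$ and is one of the following.

1. *Outliers.* Here $v_t=h$ if $Q$ divides $t$, and $v_t=0$ otherwise. The period $Q$ is the power of two in $[2/\varepsilon,4/\varepsilon)$.
2. *A second sinusoid.* Here $v_t=\frac12\cos(2\pi t/8)$ and $Q=8$.

Both are instances of the model for large $N$, with $\beta_{N/5}=\rho$ and $\beta_{N/4}=0$.

At periods 4 and 5, the objective in (8) converges pointwise by the law of large numbers. By convexity, it converges uniformly on compact sets in probability [20]. The limit is strictly convex by (10). Its gradient vanishes exactly at the zeros of
$$U(\beta)=\frac1{5Q}\sum_{t=0}^{5Q-1}\Lambda\big(2\rho\cos(2\pi t/5)+v_t-2\operatorname{Re}(\beta e^{i\omega t})\big)e^{-i\omega t}.$$

At period 5 we have $U(\rho)=0$, because $Q$ and 5 are coprime. Hence $\hat\beta^\gamma_{N/5}\to\rho$ in probability. The ranking property then forces $|\hat\beta^\gamma_{N/4}|\le2\rho$ with probability at least $1/2$ for large $N$.

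Consequently, the limit objective at period 4 has a minimizer of modulus at most $2\rho$, where $U$ vanishes. At that point each argument of $\Lambda$ is within $6\rho\le1/2$ of $v_t$. By (10),
$$\Big|\sum_{t=0}^{Q-1}\Lambda(v_t)\,i^{-t}\Big|\le C\rho\sum_{t=0}^{Q-1}\Lambda'(v_t). \tag{11}$$

In the first case, (11) gives $|\Lambda(h)-\Lambda(0)|\le C\rho(\Lambda'(h)+Q\Lambda'(0))$. Letting $h\to\pm\infty$ proves the first inequality in (9).

In the second case, the odd values of $t$ cancel, and the left side of (11) equals $|\Delta\Lambda(0)|$. With (10), this proves the second inequality. ∎

### 4.2 Comparisons with M-Periodograms

**Proposition 4.2.** *Under (A1)–(A3), the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) The best resolution of a Huber-periodogram with a fixed threshold is $\Theta(\varepsilon^{2/3})$.*

*(b) The best resolution of an M-periodogram with a fixed convex Lipschitz loss is $\Theta(\varepsilon^{3/4})$.*

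*(c) There is a single noise law under which the Huber-periodogram has resolution at least $c\,\varepsilon^{4/5}$ for every constant threshold, including one tuned to that law.*

*The lower bounds use i.i.d. noise with a bounded density, and signals made of a constant and at most two sinusoids.*

*Proof.* For the lower bounds, suppose that the periodogram resolves $\rho$ for all large $N$. We may assume $\rho\le1/12$.

**Lower bounds in (a) and (c).** For the Huber loss, $\Lambda(\infty)-\Lambda(-\infty)=2\zeta$ and
$$\Lambda'(u)=\Pr(|u+W+X|\le\zeta)\le\min(1,2\zeta).$$
The first inequality in (9) gives
$$\rho\ge c\,\varepsilon(1+\zeta). \tag{12}$$

Let $\kappa$ be the convolution of $f_0$ with $(\frac12-|u|)_+$. This function is even and continuously differentiable, with $\kappa'(x)<0$ for $x>0$. Since $\Lambda''(u)=g(-\zeta-u)-g(\zeta-u)$,
$$-\Delta\Lambda(0)=\mathbb E\big[\kappa(\zeta-X)-\kappa(\zeta+X)\big]. \tag{13}$$

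For (a), let $X=1+\zeta$ with probability $1/(4(1+\zeta)^2)$, and $X=0$ otherwise. Then (13) equals
$$\frac{\kappa(1)-\kappa(1+2\zeta)}{4(1+\zeta)^2}\ge\frac{c\min(1,2\zeta)}{(1+\zeta)^2}.$$
By (9), $\rho\ge c(1+\zeta)^{-2}$. Together with (12), this gives $\rho^3\ge c\,\varepsilon^2$.

For (c), let $X$ have density $6(1+2x)^{-4}$ on $x\ge0$, so that $\mathbb EX=\mathbb EX^2=1/4$. The integrand in (13) is positive, and its expectation is continuous in $\zeta$. After division by $\zeta$, the expectation tends to $-2\mathbb E\kappa'(X)>0$ as $\zeta\to0$. For large $\zeta$, the event $X\in[\zeta,\zeta+1]$ contributes at least $c\zeta^{-4}$. Hence (9) gives $\rho\ge c(1+\zeta)^{-4}$ for all $\zeta$. Together with (12), this gives $\rho^5\ge c\,\varepsilon^4$.

**Lower bound in (b).** Put $\lambda(u)=\mathbb E\psi(u+W)$, and multiply $\gamma$ by a constant so that $\lambda'(0)=1$. Let $A=\lambda(\infty)-\lambda(-\infty)$. Then $\lambda'\le A$, so $A\ge1$. Lemma 4.1 with $X=0$ gives
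$$\varepsilon A\le C\rho,\qquad|\Delta\lambda(0)|\le C\rho .$$

A bounded function with unit slope at zero must bend somewhere. The increments $I_j=\lambda(\frac{j+1}2)-\lambda(\frac j2)$ are nonnegative, sum to at most $A$, and satisfy $I_0\ge1/4$ by (10). One of the first $\lceil8A\rceil$ increments is therefore at most $1/8$. Since $I_j-I_{j-1}=\Delta\lambda(j/2)$, some $z\in[0,5A]$ satisfies
$$|\Delta\lambda(z)|\ge\frac1{72A}.$$

Let $X=z$ with probability $p_0=1/(100A^2)$, and $X=0$ otherwise. Then $\Lambda(u)=(1-p_0)\lambda(u)+p_0\lambda(u+z)$ and $\Lambda'(0)\le2$. By (9),
$$\frac{p_0}{72A}\le|\Delta\Lambda(0)|+|\Delta\lambda(0)|\le C\rho .$$
Thus $\rho\ge cA^{-3}$ and $\rho\ge c\,\varepsilon A$, which give $\rho^4\ge c\,\varepsilon^3$.

**Upper bounds.** Let $\zeta$ be large. For (a), use the Huber loss and put $j=2$. For (b), use the odd score with $\psi'(x)=\min(1,(2-|x|/\zeta)_+)$ and put $j=3$.

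Both scores are linear on $[-\zeta,\zeta]$ and bounded by $2\zeta$. The second has a derivative with Lipschitz constant $1/\zeta$. Since $\Pr(|n_t|>\zeta-3)\le C\zeta^{-2}$, the function $u\mapsto\mathbb E\psi(u+n_t)$ is within $C\zeta^{-j}$ of an affine function on $[-3,3]$.

The residual signal $s_t-2\operatorname{Re}(\beta_ke^{i\omega_kt})$ is bounded by 3 and has zero Fourier coefficient at $\omega_k$. The same is true of the coefficient of any affine function of it. By Lemma 3.1, with probability tending to one, the gradient of (8) at $\beta_k$ has norm at most $C(\zeta^{-j}+\zeta\eta)$ for all $k$.

By the same lemma, with probability tending to one, at least $7N/8$ times satisfy $a_t=0$ and $|n_t|\le\zeta-5$. Their residuals stay in $[-\zeta,\zeta]$ whenever $|\beta-\beta_k|\le1$. On this disc the objective is therefore strongly convex, with parameter at least $2-4/8$.

By convexity, every minimizer is within $C(\zeta^{-j}+\zeta\eta)$ of $\beta_k$, once this quantity is small. Taking $\zeta=\varepsilon^{-1/(j+1)}$ and letting $N\to\infty$ proves both upper bounds. ∎

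Table 1 collects the results. Each entry has matching upper and lower bounds.

**Table 1: Order of the resolution under (A1)–(A3).**

| Method | Resolution |
|---|---|
| Huber-periodogram, best fixed threshold | $\varepsilon^{2/3}$ |
| M-periodogram, best fixed convex Lipschitz loss | $\varepsilon^{3/4}$ |
| **Ratio-periodogram** | $\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$ |
| Best possible method | $\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$ |

### 4.3 Effect of Zero Padding

Wen et al. append $N$ zeros before fitting the Huber loss. The lower bounds in Proposition 4.2(a) and (c) remain valid for this version. It suffices to check (11) for $\rho\le1/60$.

Padding adds a convex term to (8) that equals $|\beta|^2$ for $|\beta|\le\zeta/2$. Put
$$H=\frac1Q\sum_{t=0}^{Q-1}\Lambda'(v_t)\le\min(1,2\zeta).$$
At period 5, the identity $U(\rho)=0$ and (10) give $|U(0)|\le2e\rho H$. By convexity, the padded limit objective exceeds its value at zero when $2|U(0)|<|\beta|\le\zeta/2$. Its minimizer therefore has modulus at most $11\rho H$.

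The ranking property now forces a minimizer at period 4 with $|\beta|\le12\rho H<\zeta/2$. Stationarity gives $|U(\beta)|=|\beta|$. Each argument of $\Lambda$ is within $26\rho\le1/2$ of $v_t$, so (11) follows as before.

### 4.4 Scalability and Scope

The values $Z_k(\xi)$ require $|\Xi|=O(\log^3N)$ FFTs. Each problem (1) is convex, with $O(d)$ variables and $O(d^3)$ constraints. Use the derivatives at zero as coordinates. Then $\mathcal K$ lies in a ball of radius $\sqrt{2d}$ and contains a ball of radius $e^{-d/8}$, and the objective is at most 4. The ellipsoid method reaches accuracy $1/N$ in $d^{O(1)}$ arithmetic operations. The total cost is $N(\log N)^{O(1)}$.

Our results have three limits of scope.

* They assume known bounds on the scales of the signal and noise, and we have not optimized the constants.
* The lower bound for all methods uses shuffled signals. It does not constrain a joint fit that is promised a sparse spectrum.
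* Proposition 4.2 concerns a periodogram applied directly to $y$. Pipelines that first detrend, clip and apply wavelet filters, as RobustPeriod does, are covered only by Proposition 3.5.

## 5 Conclusion

In this paper we determine the optimal resolution of a periodogram for bounded signals with multiple periodicities, $\phi$-mixing noise of bounded variance, and a fraction $\varepsilon$ of outliers. It has order $\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and the ratio-periodogram attains it without knowing the noise law or $\varepsilon$. Every fixed convex Lipschitz loss misses this rate by a power of $\varepsilon$. The leading constant remains open, as does the optimal rate for signals with a prescribed number of sinusoids.
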